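\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\title{The price of rank monotonicity for accessibility indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accessibility index is rank monotonic if building or shortening a link never allows a third node to overtake one of its endpoints. Distance sum violates this axiom. The paper asks how far a rank monotonic index must depart from distance sum on weighted networks with $n$ nodes. The departure is measured by distortion, the largest factor by which the distance sum of a node can exceed that of a node ranked no higher.

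The answer depends on the information used. If two nodes are compared only by their own distances, the distortion is of order $n$. If the index is a function of the distance matrix and selects the minimizer of distance sum in trees, the smallest possible distortion is of order $\sqrt{n}$. It is attained by an index built on the minimum spanning tree, with ties broken by labels. If redundant links may also be taken into account, a constant is enough: the detour index proposed here is rank monotonic, anonymous and homogeneous, preserves dominance, selects the minimizer of distance sum in trees, and has distortion at most $5$.

\medskip
\noindent\textbf{JEL classification number}: D71, D85

\noindent\textbf{AMS classification number}: 05C12, 91B14, 91D30
\end{abstract}

\section{Introduction} \label{Sec1}

Subsection~\ref{Sec11} states the problem, Subsection~\ref{Sec12} reviews what is known about it, and Subsection~\ref{Sec13} describes the results.

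\subsection{Motivation} \label{Sec11}

Accessibility indices are used to choose the site of a facility and to evaluate planned changes in a transportation network. For the first purpose, a highly ranked node should have a small total distance to the others. For the second, a town should not lose its position because it has received a new road.

\citet{Csato2015} studies both requirements in a model where the network is represented by its matrix of shortest path distances. He argues against \emph{independence of irrelevant distances}, the condition that two nodes are compared by their own distances only, since alternative routes matter when the network is disrupted. He also introduces \emph{positive responsiveness to distances}, a monotonicity axiom concerning a single entry of the matrix.

A new road, however, usually changes many entries, because journeys between other nodes also make use of it. If monotonicity is required for such changes, even distance sum violates it. This raises two questions. How close can a monotonic index stay to distance sum? And what should it know about the network in order to do so?

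\subsection{Some results on rank monotonicity} \label{Sec12}

Monotonicity axioms for centrality go back to \citet{Sabidussi1966}, and rank monotonicity is due to \citet{Chien2004}. Most classical measures satisfy it on strongly connected directed graphs \citep{BLV2017}. On undirected graphs, \citet{BFV2023} prove that it is violated by closeness (the reciprocal of distance sum), harmonic centrality, betweenness, eigenvector centrality, Katz's index and PageRank.

One response is to weaken the axiom. \citet{BDFV2023,BDFV2026} show that these measures protect at least one endpoint of a new link.

Another response is to choose a different measure. Degree is rank monotonic, and \citet{Csato2017} gives a sufficient condition under which generalized degree remains so. Counting the connected subgraphs that contain a node \citep{RiverosSalas2020} is rank monotonic as well, since every new subgraph contains both endpoints. Degree and this count are \emph{vitality indices}: they evaluate a node by the effect of its removal \citep{Koschutzki2005,EverettBorgatti2010,Skibski2021}. Such measures were not designed to approximate distance sum, and we know of no earlier bounds on how well a rank monotonic index can do this.

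Asking for the best approximation compatible with an axiom is an idea borrowed from mechanism design \citep{ProcacciaTennenholtz2013}. The term distortion comes from voting theory \citep{ProcacciaRosenschein2006,Anshelevich2018}.

\subsection{Aims and tools} \label{Sec13}

Three classes of indices will be distinguished by the information available to them. Table~\ref{Tab1} gives bounds on the smallest distortion in each class. Tree consistency, assumed in the second row, means that the unique minimizer of distance sum is ranked first whenever the network is a tree.

\begin{table}[!ht]
\centering
\caption{The smallest distortion of a rank monotonic index, $n \geq 100$ nodes}
\label{Tab1}
\begin{tabular}{lcc}
\toprule
Information used to compare two nodes & Lower bound & Upper bound \\
\midrule
Their own distances & $(n-6)/6$ & $n-1$ \\
The distance matrix (with tree consistency) & $\sqrt{n}/30$ & $1+2\sqrt{n}$ \\
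All links (with or without tree consistency) & $5/4-o(1)$ & $5$ \\
\bottomrule
\end{tabular}
\end{table}

The main finding is the gap between the last two rows. The lower bound in the second row covers every rank monotonic and tree consistent function of the distance matrix, including recursive and spectral ones. It needs no anonymity, continuity or homogeneity, and it already applies to the node ranked first. Nevertheless, the loss drops to a constant once the index may look at links that have no effect on any distance. Replacing a network with its distance matrix is therefore a substantial restriction, even though distance sum itself depends on this matrix alone.

The lower bounds are proved by rebuilding a network link by link while a comparison between two nodes is preserved. The upper bounds rely on a majority vote among runs of Prim's algorithm, and on a vitality index.

Section~\ref{Sec2} presents the model and the lower bounds. Section~\ref{Sec3} constructs the two indices. Section~\ref{Sec4} concludes with the questions left open.

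\section{The limits of rank monotonicity} \label{Sec2}

This section fixes the axioms and derives the three lower bounds of Table~\ref{Tab1}.

\subsection{The model} \label{Sec21}

\begin{definition}
\emph{Network}: A \emph{network} $G$ on $N=\{1,\dots,n\}$, $n \geq 3$, assigns a length $\lambda_{uv}=\lambda_{vu} \in (0,\infty]$ to each pair of distinct nodes. Pairs of finite length are called \emph{links}, and they are required to form a connected graph.
\end{definition}

\begin{notation}
$d_{uv}(G)$ is the length of a shortest path between $u$ and $v$, $D(G)$ is the matrix of these distances, and $d^\Sigma_u(G)=\sum_{v \in N} d_{uv}(G)$ is the \emph{distance sum} of $u$. The argument $G$ is omitted if it is clear.
\end{notation}

A link is \emph{redundant} if another path between its endpoints is at most as long. Deleting a redundant link does not change $D(G)$.

\begin{definition}
\emph{Accessibility index}: An \emph{accessibility index} $f$ assigns a vector $f(G) \in \mathbb{R}^n$ to every network $G$ on $N$. Smaller values are better: we write $u \succeq v$ if $f_u(G) \leq f_v(G)$, and $u \succ v$ if $f_u(G) < f_v(G)$.
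\end{definition}

\begin{definition}
\emph{Distortion}: The \emph{distortion} of $f$ is the supremum of $d^\Sigma_y(G)/d^\Sigma_x(G)$ over all networks $G$ on $N$ and all nodes $x,y$ such that $y \succeq x$ in $G$.
\end{definition}

\begin{remark} \label{Rem1}
No index has distortion above $n-1$, since $d^\Sigma_y \leq d^\Sigma_x+(n-2)d_{xy} \leq (n-1)d^\Sigma_x$. This bound is met even by the index that ties all nodes.
\end{remark}

\subsection{Axioms} \label{Sec22}

\begin{definition}
\emph{Rank monotonicity} ($RM$): Let $G'$ be obtained from $G$ by decreasing $\lambda_{jk}$, possibly from $\infty$, to $\lambda'_{jk}$, and let $i \notin \{j,k\}$. Index $f$ is \emph{rank monotonic} if, in every such situation, $j \succeq i$ in $G$ implies $j \succeq i$ in $G'$, and $j \succ i$ in $G$ implies $j \succ i$ in $G'$.

It is \emph{strictly rank monotonic} if, in addition, $j \succeq i$ in $G$ and $\lambda'_{jk}<d_{jk}(G)$ imply $j \succ i$ in $G'$.
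\end{definition}

For functions of the distance matrix, the strict version restricted to changes that affect only $d_{jk}$ is the positive responsiveness to distances of \citet{Csato2015}.

\begin{definition}
\emph{Independence of redundant links} ($IRL$): Index $f$ is \emph{independent of redundant links} if it gives the same ranking in $G$ and $G'$ whenever $D(G)=D(G')$.
\end{definition}

Every index in the model of \citet{Csato2015}, generalized distance sum among them, satisfies $IRL$.

\begin{definition}
\emph{Independence of irrelevant distances} ($IID$): Index $f$ is \emph{independent of irrelevant distances} if it compares $x$ and $y$ in the same way in $G$ and $G'$ whenever rows $x$ and $y$ of $D(G)$ and $D(G')$ coincide.\footnote{~\citet{Csato2015} changes one irrelevant distance at a time. The two forms are equivalent for functions of the distance matrix. Indeed, the two rows determine the metric $d^*_{uv}=\min\{d_{ux}+d_{xv},\,d_{uy}+d_{yv}\}$. Among the pairs with $d_{uv}<d^*_{uv}$, take one with the smallest $d_{uv}$, and raise its distance to $\min_{k \neq u,v}(d_{uk}+d_{kv})$. The result is a metric, in which the entry has reached $d^*_{uv}$ or has grown by at least the smallest positive distance. Hence finitely many single changes lead to $d^*$.}
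\end{definition}

Clearly, $IID$ implies $IRL$. It holds for distance sum, distance product, eccentricity, harmonic centrality and decay centrality.

\begin{definition}
\emph{Tree consistency} ($TC$): Index $f$ is \emph{tree consistent} if $c \succ u$ for all $u \neq c$ whenever the links of $G$ form a tree and $c$ is the unique minimizer of distance sum.
\end{definition}

Property $TC$ concerns only the first place, and only networks without alternative routes. It corresponds to Condorcet consistency on trees \citep{Skibski2023}. It will be used through a classical fact \citep[see][]{Goldman1971}.

\begin{lemma} \label{Lemma1}
Node $c$ of a tree is the unique minimizer of distance sum if and only if each component left after removing $c$ has fewer than $n/2$ nodes.
\end{lemma}

\begin{proof}
Crossing a link of length $\lambda$ towards a side with $s$ nodes changes the distance sum by $\lambda(n-2s)$. Apply this along the paths starting from $c$.
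\end{proof}

\begin{lemma} \label{Lemma2}
Let $f$ satisfy $RM$, and let $x \neq y$. The relation $y \succeq x$ is preserved by the following moves:
\begin{enumerate}
\item[(M1)] adding or shortening a link $yk$, where $k \neq x$;
\item[(M2)] lengthening or deleting a link $xk$, where $k \neq y$, provided that the network stays connected.
\end{enumerate}
If $f$ also satisfies $IRL$, the relation is preserved by two further moves:
\begin{enumerate}
\item[(M3)] adding or deleting a redundant link;
\item[(M4)] \emph{contracting} a set $S$ to $y$, where $y \in S$, $x \notin S$, and all links inside $S$ have length at least $1/4$. This means replacing the links inside $S$ with links of length $1/8$ from $y$ to every other node of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(M1) and (M3) are immediate. If $x \succ y$ held after (M2), then undoing the move would give $x \succ y$ in the original network by $RM$. For (M4), first create the links of length $1/8$ by (M1). All other links inside $S$ are then redundant.
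\end{proof}

Some distortion is unavoidable even without an independence axiom.

\begin{proposition} \label{Prop1}
Every rank monotonic index has distortion at least $5/4-O(1/n)$.
\end{proposition}

\begin{proof}
Take four nodes $x,y,k,z$ with $\lambda_{yz}=1$, $\lambda_{xz}=2$, $\lambda_{yk}=1/n$ and $\lambda_{xk}=t$. Attach $\lfloor n/3 \rfloor$ leaves to $x$, and the remaining nodes as leaves to $z$, by links of length $1/n$. Then $d^\Sigma_x=4n/3+O(1)$ for both $t=1$ and $t=3$. On the other hand, $d^\Sigma_y=n+O(1)$ for $t=1$, and $d^\Sigma_y=5n/3+O(1)$ for $t=3$.

If $x \succ y$ for $t=1$, the distortion is at least $4/3-O(1/n)$. Otherwise $y \succeq x$ for $t=3$ by (M2), and the distortion is at least $5/4-O(1/n)$.
\end{proof}

\subsection{Indices independent of irrelevant distances} \label{Sec23}

Under $IID$, the trivial bound of Remark~\ref{Rem1} has the right order.

\begin{theorem} \label{Theo1}
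Let $n \geq 13$. If an accessibility index satisfies $RM$ and $IID$, then its distortion is at least $(n-6)/6$, and it violates $TC$.
\end{theorem}

\begin{proof}
Assume that the index has distortion below $(n-6)/6$ or satisfies $TC$.

Let $m=n-6$ and $\varepsilon=1/(8m)$. For $0 \leq s \leq m$ and $1 \leq h \leq m$, define
\[
r^s_h=
\begin{cases}
3/2+2\varepsilon s & \text{if } s<h,\\
3/2+2\varepsilon(s-m) & \text{if } s \geq h.
\end{cases}
\]
These numbers lie in $[5/4,7/4]$. Furthermore, $r^0_h=r^m_h$ for all $h$, and
\begin{equation} \label{eq1}
r^{s+1}_h=r^s_h+2\varepsilon \qquad \text{for all } h \neq s+1.
\end{equation}

Consider the following networks. Three nodes, called hubs, are pairwise joined by links of length $1$. Each hub $c$ has a leaf $c'$ at distance $\varepsilon$, and a \emph{state} $s_c \in \{0,\dots,m\}$. The other nodes are $v_1,\dots,v_m$, and hub $c$ is joined to $v_h$ by a link of length $r^{s_c}_h$. Any other path from $c$ to $v_h$ has length at least $9/4$, so row $c$ of the distance matrix depends only on $s_c$.

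\emph{Step 1: If $x,y$ are hubs and $s_y=s_x+1$, then $x \succ y$.}
Suppose that $y \succeq x$, and let $z$ be the third hub. This relation survives the following changes.
\begin{enumerate}
\item Delete all links $zv_h$. Rows $x$ and $y$ are unchanged, so $IID$ applies.
\item Add a link $yx'$ of length $\varepsilon$ by (M1).
\item Delete $xy$ and the links $yv_h$, $h \neq s_y$, by (M3). They are redundant because of the path $y,x',x$ and \eqref{eq1}.
\item Delete $xz$ and $xv_{s_y}$, and increase the length of $xx'$ to $L$, by (M2).
\end{enumerate}
The result is a tree. Its link $xx'$ separates the six nodes $x',y,y',z,z',v_{s_y}$ from a star with centre $x$ and $n-6$ nodes. Thus $d^\Sigma_y/d^\Sigma_x \to (n-6)/6$ as $L \to \infty$. Moreover, $x$ is the unique minimizer of distance sum by Lemma~\ref{Lemma1}, as $6<n/2$. Hence $y \succeq x$ contradicts our assumption in both of its cases.

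\emph{Step 2: If $x,y$ are hubs and $s_x<s_y$, then $x \succ y$.}
Use induction on $s_y-s_x$, starting from Step~1. If the difference is at least two, $IID$ allows us to set $s_z=s_x+1$ without affecting the comparison of $x$ and $y$. Then $x \succ z \succ y$.

Finally, for a fixed $s_z$, the states $(s_x,s_y)=(0,m)$ and $(s_x,s_y)=(m,0)$ describe the same network. Step~2 gives both $x \succ y$ and $y \succ x$ there, a contradiction.
\end{proof}

Theorem~\ref{Theo1} supports the rejection of $IID$ by \citet{Csato2015}. It remains to be seen how much is gained by using the rest of the distance matrix.

\subsection{Indices based on the distance matrix} \label{Sec24}

The next theorem shows that an index choosing the best node in every tree must choose a very poor one in a network with a single cycle.

\begin{theorem} \label{Theo2}
For every $n \geq 100$, there is a network with $n$ nodes and $n$ links that has the following property. If an accessibility index satisfies $RM$, $IRL$ and $TC$, then any node $u$ that it ranks first in this network has
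\[
d^\Sigma_u \geq \frac{\sqrt{n}}{30}\,\min_{v \in N} d^\Sigma_v.
\]
\end{theorem}

\begin{figure}[!ht]
\centering
\caption{The network of Theorem~\ref{Theo2}}
\label{Fig1}
\medskip
\begin{tikzpicture}[main/.style={draw,circle,minimum size=12mm,inner sep=0pt,font=\small},
leaf/.style={fill,circle,inner sep=1.3pt}]
\node[main] (a0) at (-1.6,0) {$a_0$};
\node[main] (a1) at (-3.2,1.7) {$a_1$};
\node[main] (a2) at (-2.2,3.9) {$a_{\ell-1}$};
\node[main] (a3) at (0,4.6) {$a_\ell$};
\node[main] (a4) at (2.2,3.9) {$a_{\ell+1}$};
\node[main] (a5) at (3.2,1.7) {$a_{2\ell-1}$};
\node[main] (a6) at (1.6,0) {$a_{2\ell}$};
\draw (a0) -- node[below left] {1} (a1);
\draw[dashed] (a1) -- (a2);
\draw (a2) -- node[below] {1} (a3);
\draw (a3) -- node[below] {1} (a4);
\draw[dashed] (a4) -- (a5);
\draw (a5) -- node[below right] {1} (a6);
\draw (a0) -- node[above] {4} (a6);
\foreach \s in {-0.6,-0.3,0,0.3,0.6} {
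  \draw (a0) -- (-1.6+\s,-1.1) node[leaf] {};
  \draw (a6) -- (1.6+\s,-1.1) node[leaf] {};
}
\foreach \s in {-0.3,0,0.3} \draw (a3) -- (\s,5.7) node[leaf] {};
\draw (a1) -- (-4.3,1.7) node[leaf] {};
\draw (a2) -- (-3,4.7) node[leaf] {};
\draw (a4) -- (3,4.7) node[leaf] {};
\draw (a5) -- (4.3,1.7) node[leaf] {};
\node at (-1.6,-1.5) {$p$ leaves};
\node at (1.6,-1.5) {$p$ leaves};
\node at (0,6.1) {$q-1$ leaves};
\end{tikzpicture}
\end{figure}

\begin{proof}
Let $\ell=\lfloor \sqrt{n}/2 \rfloor$. Choose $q \in \{2\ell+3,2\ell+4\}$ such that $n-q$ is even, and let $h=(n-q)/2$ and $p=h-2\ell+1$. Since $n \geq 100$, we have $p \geq 1$ and
\begin{equation} \label{eq2}
h+\ell+1<n/2, \qquad \ell+q<n/2.
\end{equation}

Network $G$ is shown in Figure~\ref{Fig1}. It contains a path $a_0,a_1,\dots,a_{2\ell}$ of unit links, closed to a cycle by a link $a_0a_{2\ell}$ of length $4$. All other nodes are leaves, attached by links of length $1/4$. Nodes $a_0$ and $a_{2\ell}$ have $p$ leaves each, $a_\ell$ has $q-1$, and every other $a_t$ has one. Let $R$ consist of $a_{\ell+1},\dots,a_{2\ell}$ and their leaves. This set and its mirror image have $h$ nodes each, so there are $2h+q=n$ nodes in total.

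We claim that $a_\ell \succ y$ for every node $y$ at distance greater than $1$ from $a_\ell$. Suppose instead that $y \succeq a_\ell$ for such a node. The argument is the same on the two sides of the cycle, so let $y \in R \setminus \{a_{\ell+1}\}$.

Delete the link $a_\ell a_{\ell+1}$ by (M2), and contract $R$ to $y$ by (M4). This gives a tree $G_{\ell+1}$ in which $y \succeq a_\ell$. For $0 \leq t \leq \ell$, let $G_t$ be obtained from $G_{\ell+1}$ as follows:
\begin{itemize}
\item one leaf of each of $a_t,\dots,a_\ell$ is detached and joined to $y$ by a link of length $1/4$;
\item if $t \geq 1$, a link $ya_t$ of length $2$ is added.
\end{itemize}
The leaf taken from a given node is the same in all of these networks.

\emph{Step 1: For $0 \leq t \leq \ell$, if $y \succeq a_t$ in $G_{t+1}$, then $y \succeq a_t$ in $G_t$.}
Let $k$ be the leaf to be taken from $a_t$. Add a link $yk$ of length $1/4$ by (M1). Now the path $y,k,a_t$ has length $1/2$. If $t<\ell$, the link $ya_{t+1}$ of length $2$ has become redundant, and we delete it by (M3). If $t \geq 1$, we add the redundant link $ya_t$ of length $2$ by (M3). Deleting $a_tk$ by (M2) then yields $G_t$.

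\emph{Step 2: For $1 \leq t \leq \ell$, we have $a_t \succ a_{t-1}$ in $G_t$.}
Suppose that $a_{t-1} \succeq a_t$. Let $S$ consist of $a_0,\dots,a_{t-1}$ and their leaves, and contract $S$ to $a_{t-1}$. The route through $a_0,a_{t-1},a_t,y,a_{2\ell}$, where the first two or the last two nodes may coincide, has length at most $1/8+1+2+1/8<4$. Therefore the link $a_0a_{2\ell}$ can be deleted by (M3).

We have reached a tree in which $a_{t-1} \succeq a_t$. Removing $a_t$ from it leaves the following components:
\begin{itemize}
\item the set $S$, with at most $h$ nodes;
\item the set $R$ together with the leaves moved to $y$, with at most $h+\ell$ nodes;
\item the remaining components, with at most $\ell+q$ nodes altogether.
\end{itemize}
By \eqref{eq2} and Lemma~\ref{Lemma1}, $a_t$ is the unique minimizer of distance sum. This contradicts $TC$.

\emph{Step 3: Proof of the claim.}
For $t \geq 1$, Steps~1 and~2 show that $y \succeq a_t$ in $G_{t+1}$ implies $y \succeq a_t \succ a_{t-1}$ in $G_t$. Starting from $t=\ell$, we arrive at $y \succeq a_0$ in $G_1$, and then in $G_0$ by Step~1. But $G_0$ is a tree, and removing $a_0$ from it leaves one component with $h+\ell+1$ nodes, one with at most $\ell+q$ nodes, and single leaves. Hence \eqref{eq2}, Lemma~\ref{Lemma1} and $TC$ give $a_0 \succ y$, a contradiction.

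\emph{Step 4: Distance sums in $G$.}
By the claim, a node $u$ ranked first is within distance $1$ of $a_\ell$. Nodes $a_0$, $a_{2\ell}$ and their leaves number $2(p+1) \geq n-6\ell \geq 0.7n$. Each of them is at distance at least $\ell-1 \geq 0.3\sqrt{n}$ from $u$, so $d^\Sigma_u \geq 0.21\,n\sqrt{n}$.

The same nodes are within distance $4.25$ of $a_0$. There are at most $6\ell$ other nodes, and they are within distance $4.25+\ell$ of $a_0$. Thus $d^\Sigma_{a_0} \leq 4.25n+6\ell^2 \leq 5.75n$. The theorem follows from $0.21/5.75>1/30$.
\end{proof}

\section{Two rank monotonic indices} \label{Sec3}

The first index of this section shows that the order $\sqrt{n}$ in Theorem~\ref{Theo2} is exact. The second gives up $IRL$ and achieves a constant.

\subsection{The spanning tree index} \label{Sec31}

Order the links by length, and break ties by a fixed order of the pairs of nodes. Let $T$ be the unique minimum spanning tree for this order. The algorithm of \citet{Prim1957} starts from a node $v$ and repeatedly selects the first link leaving the set of visited nodes, thereby visiting its other endpoint. It selects only links of $T$.

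\begin{notation}
$P_v$ is the order in which the algorithm started from $v$ visits the nodes.
\end{notation}

Give weight $3/2$ to node $1$ and weight $1$ to the others. Then the two sides of a link of $T$ never have equal weight. Direct each link of $T$ towards its heavier side. A node has at most one outgoing link, because two disjoint sets cannot both hold more than half of the weight. As there are $n-1$ links, exactly one node $c$ has no outgoing link, and all links point towards it. So $c$ lies on the heavier side of every link of $T$.

\begin{definition}
\emph{Spanning tree index}: The \emph{spanning tree index} of a node is its position in $P_c$.
\end{definition}

Both $T$ and $c$ may change when a link is shortened. This is handled by viewing the ranking as the outcome of a vote. The next lemma is an instance of the representative voter property of preferences arranged on a tree \citep{Demange2012}; a direct proof is included.

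\begin{lemma} \label{Lemma3}
Let $x \neq y$, and let $e$ be the link that comes last in the link order among those on the path between $x$ and $y$ in $T$. For the spanning tree index, the following are equivalent:
\begin{enumerate}
\item $y \succ x$;
\item $y$ lies on the heavier side of $e$;
\item the nodes $v$ for which $y$ precedes $x$ in $P_v$ hold more than half of the weight.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be on the same side of $e$ as $y$. The run from $v$ cannot visit $x$ before selecting $e$. Just before that selection, the endpoint of $e$ on the side of $y$ is already visited. If $y$ were not, the path of $T$ from this endpoint to $y$ would contain a link that leaves the visited set and precedes $e$, which is impossible. Thus $y$ precedes $x$ in $P_v$. In the same way, $x$ precedes $y$ if $v$ is on the other side. This proves the equivalence of 2 and 3. Taking $v=c$ proves that of 1 and 2.
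\end{proof}

\begin{theorem} \label{Theo3}
The spanning tree index satisfies $IRL$, $TC$ and strict rank monotonicity. Its distortion is at most $1+2\sqrt{n}$.
\end{theorem}

\begin{proof}
The four statements are proved in turn.
\begin{enumerate}
\item
A redundant link is strictly the longest link of a cycle, so it is not in $T$. The other links are exactly the pairs with $d_{uv}<d_{uk}+d_{kv}$ for all $k \neq u,v$, and their lengths are $d_{uv}$. Hence $D(G)$ determines $T$ with its lengths, and therefore $c$ and $P_c$.

\item
Let $G$ be a tree with a unique minimizer of distance sum. By Lemma~\ref{Lemma1}, the components left by its removal have at most $(n-1)/2$ nodes each. Their weights are at most $n/2$, which is less than half of the total $n+1/2$. So the minimizer is $c$.

\item
Let $G'$ be obtained by decreasing $\lambda_{jk}$, and let $i \notin \{j,k\}$. Fix $v$. The runs from $v$ in $G$ and $G'$ agree until the run in $G'$ selects $jk$, if it ever does. That step visits $j$ or $k$, and both have been visited after it. Consequently, if $i$ precedes $j$ in $G'$, then $i$ is visited while the runs still agree, and it precedes $j$ in $G$ as well.

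The set of nodes $v$ for which $j$ precedes $i$ in $P_v$ can thus only grow. By Lemma~\ref{Lemma3}, $j \succ i$ is preserved. As the ranking has no ties, strict rank monotonicity follows.

\item
Let $y \succ x$, and let $\lambda$ be the length of the link $e$ in Lemma~\ref{Lemma3}. The side of $y$ is the heavier one, so it has at least $n/2$ nodes. Since $T$ is a minimum spanning tree, every link of $G$ between the two sides has length at least $\lambda$. Therefore $d^\Sigma_x \geq n\lambda/2$.

All links on the path from $y$ to $x$ in $T$ have length at most $\lambda$. The node reached after $s$ steps is thus at distance at least $d_{xy}-s\lambda$ from $x$, and
\[
d^\Sigma_x \geq \sum_{s \geq 0} \max\{d_{xy}-s\lambda,\,0\} \geq \frac{d_{xy}^2}{2\lambda}.
\]
Multiplying the two bounds gives $d^\Sigma_x \geq \sqrt{n}\,d_{xy}/2$. Hence
$d^\Sigma_y \leq d^\Sigma_x+n\,d_{xy} \leq (1+2\sqrt{n})\,d^\Sigma_x$. \qedhere
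\end{enumerate}
\end{proof}

\begin{corollary}
The smallest distortion of an accessibility index satisfying $RM$, $IRL$ and $TC$ is $\Theta(\sqrt{n})$.
\end{corollary}

\begin{remark}
The spanning tree index is not anonymous. It uses the labels of the nodes to decide between equally long links and between equally large sides, and for nothing else.
\end{remark}

\subsection{The detour index} \label{Sec32}

The proof of Theorem~\ref{Theo2} repeatedly deletes links that are redundant at that moment. Such a link may still be useful if a node on the shorter route is closed. The following index evaluates a node by the state of the network after its closure.

\begin{notation}
$G-x$ is obtained from $G$ by deleting all links at $x$. The node set remains $N$, and the distance between nodes in different components is $\infty$.
\end{notation}

\begin{definition}
\emph{Majority radius and profile}: Let $H$ be a network on $N$, possibly disconnected. The \emph{majority radius} $\rho_v(H)$ is the smallest $r \in [0,\infty]$ such that $d_{vu}(H) \leq r$ for more than $n/2$ nodes $u$, including $v$ itself.

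The \emph{profile} $\pi(H)$ is the list of the $n$ majority radii in nondecreasing order, followed by the list of the $\binom{n}{2}$ distances in nondecreasing order.
\end{definition}

Profiles are compared lexicographically, and a larger profile indicates a worse network.

\begin{definition}
\emph{Detour index}: The \emph{detour index} of node $x$ in $G$ is the number of nodes $y$ with $\pi(G-y)>\pi(G-x)$. In other words,
\[
y \succeq x \iff \pi(G-y) \geq \pi(G-x).
\]
\end{definition}

The index can be calculated from $n$ distance matrices, hence by $O(n^4)$ additions and comparisons. It is an ordinal vitality index in the sense of Subsection~\ref{Sec12}. The role of the majority radii is to prevent a remote node from being ranked high merely because a small group depends on it.

\begin{example}
Let $G$ be the path $1,2,3,4,5$ of unit links, together with a redundant link of length $2$ between nodes $1$ and $3$. The sorted majority radii are the following:
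\begin{center}
\begin{tabular}{cc}
\toprule
Closed node & Majority radii \\
\midrule
$1$ or $5$ & $(1,1,2,2,\infty)$ \\
$2$ & $(1,2,2,3,\infty)$ \\
$4$ & $(1,2,2,\infty,\infty)$ \\
$3$ & $(\infty,\infty,\infty,\infty,\infty)$ \\
\bottomrule
\end{tabular}
\end{center}
Thus $3 \succ 4 \succ 2$, and nodes $1$ and $5$ come last. Without the redundant link, nodes $2$ and $4$ would be tied, so the detour index violates $IRL$.
\end{example}

Three further axioms of \citet{Csato2015} are recalled. An index is \emph{anonymous} if relabelling the nodes permutes its values accordingly. It is \emph{homogeneous} if the ranking is unchanged when all lengths are multiplied by the same positive number. It \emph{preserves dominance} if $x \succ y$ whenever $d_{xu} \leq d_{yu}$ for all $u \neq x,y$, with at least one strict inequality.

\begin{lemma} \label{Lemma4}
If $D(H') \leq D(H)$ entrywise, then $\pi(H') \leq \pi(H)$ entrywise. If also $D(H') \neq D(H)$, then $\pi(H')<\pi(H)$ lexicographically.
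\end{lemma}

\begin{proof}
Majority radii are order statistics of the rows of the distance matrix, and order statistics are monotone. This gives the first statement. If $d_{uv}(H')<d_{uv}(H)$, then $H'$ has strictly more distances not exceeding $d_{uv}(H')$ than $H$ has, so the two profiles differ.
\end{proof}

\begin{theorem} \label{Theo4}
The detour index is anonymous, homogeneous, strictly rank monotonic and tree consistent, and it preserves dominance. Its distortion is at most $5$ for every $n \geq 3$.
\end{theorem}

\begin{proof}
Anonymity and homogeneity are clear from the definition.

\emph{Strict rank monotonicity.}
Let $G'$ be obtained by decreasing $\lambda_{jk}$ to $\lambda'_{jk}$, and let $i \notin \{j,k\}$. Then $G'-j=G-j$, while $\pi(G'-i) \leq \pi(G-i)$ by Lemma~\ref{Lemma4}. This gives $RM$. If $\lambda'_{jk}<d_{jk}(G)$, then $d_{jk}(G'-i)<d_{jk}(G) \leq d_{jk}(G-i)$, and the inequality between the profiles is strict.

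\emph{Tree consistency.}
Let $c$ be the unique minimizer of distance sum in a tree $G$, and let $y \neq c$. By Lemma~\ref{Lemma1}, all majority radii of $G-c$ are infinite. In $G-y$, node $c$ still reaches every node outside the component of $G-c$ that contains $y$. There are more than $n/2$ such nodes, so $\rho_c(G-y)$ is finite. Thus $\pi(G-y)<\pi(G-c)$.

\emph{Dominance preservation.}
Let $d_{xu} \leq d_{yu}$ for all $u \neq x,y$, with at least one strict inequality. No shortest path from $x$ to such a node $u$ passes through $y$. If a shortest path between $u,v \notin \{x,y\}$ passes through $y$, then the route formed by shortest paths from $x$ to $u$ and to $v$ is no longer, and it avoids $y$. Hence $G-y$ and $G$ have the same distances on $N \setminus \{y\}$.

Let $H$ be $G-x$ with the labels $x$ and $y$ exchanged. Node $y$ is isolated in both $H$ and $G-y$. For $u,v \notin \{x,y\}$, we have $d_{uv}(H) \geq d_{uv}(G)$ and $d_{xu}(H) \geq d_{yu}(G) \geq d_{xu}(G)$, where the last inequality is strict for some $u$. Lemma~\ref{Lemma4} gives $\pi(G-y)<\pi(H)=\pi(G-x)$, that is, $x \succ y$.

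\emph{Distortion.}
Let $y \succeq x$ in $G$. Put $r=\rho_x(G)$ and $A=\{v \in N: \rho_v(G) \leq r\}$. We first show that
\begin{equation} \label{eq3}
d_{vy}(G) \leq r \quad \text{for some } v \in A.
\end{equation}
Otherwise, no path of length at most $r$ starting in $A$ contains $y$. Then $\rho_v(G-y)=\rho_v(G)$ for $v \in A$, while $\rho_v(G-y)>r$ for $v \notin A$. So the first $|A|$ entries of $\pi(G-y)$ and $\pi(G)$ coincide.

On the other hand, $\pi(G-x) \geq \pi(G)$ entrywise. Since $x \in A$ and $\rho_x(G-x)=\infty$, fewer than $|A|$ majority radii of $G-x$ are at most $r$, so the inequality is strict in position $|A|$. It follows that $\pi(G-x)>\pi(G-y)$, contrary to $y \succeq x$. This proves \eqref{eq3}.

Take $v$ as in \eqref{eq3}, and let $B=\{u \in N: d_{vu} \leq r\}$, with all distances measured in $G$. Then $|B|>n/2$, and $d_{yu} \leq 2r$ for all $u \in B$. Choose an injection $u \mapsto u'$ from $N \setminus B$ to $B$. For $u \notin B$,
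\[
d_{yu} \leq d_{yu'}+d_{u'x}+d_{xu} \leq 2r+d_{xu'}+d_{xu}.
\]
When these bounds are added, each distance from $x$ appears at most once. Therefore $d^\Sigma_y \leq 2rn+d^\Sigma_x$. By the definition of $r$, at least $n/2$ nodes are at distance $r$ or more from $x$, so $rn \leq 2d^\Sigma_x$. Hence $d^\Sigma_y \leq 5d^\Sigma_x$.
\end{proof}

Adding an edge to an unweighted graph always reduces the distance of its endpoints. Theorem~\ref{Theo4} thus applies directly to the setting of \citet{BFV2023}.

\begin{corollary}
On connected, undirected and unweighted graphs with at least three nodes, the detour index is an isomorphism invariant, strictly rank monotonic centrality ranking, computable in polynomial time. If it ranks $y$ at least as high as $x$, then the closeness of $y$ is at least one fifth of the closeness of $x$.
\end{corollary}

\section{Concluding remarks} \label{Sec4}

The cost of rank monotonicity depends on what an index is allowed to see. Under independence of irrelevant distances, the distortion is linear in the number of nodes. For tree consistent functions of the distance matrix, its optimal order is $\sqrt{n}$. If redundant links may be used, it is bounded by a constant, and anonymity, homogeneity, dominance preservation and tree consistency can all be retained. \citet{Csato2015} recommended attention to alternative routes because links may fail. Theorems~\ref{Theo2} and~\ref{Theo4} provide a second reason, which applies even if nothing ever fails.

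Three questions are not settled here. First, the proof of Theorem~\ref{Theo2} relies on tree consistency, and we do not know whether $RM$ and $IRL$ alone exclude a bounded distortion. Second, it is open whether the bound of Theorem~\ref{Theo3} can be reached by an anonymous index satisfying the same axioms. Third, the smallest distortion of an unrestricted rank monotonic index is only known to lie between $5/4-o(1)$ and $5$.

\end{document}
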